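\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}
\usepackage[square]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\ab}{\mathbf{a}}
\newcommand{\mn}[1]{\mathsf{#1}}
\newcommand{\pre}{\mn{pre}}
\newcommand{\nil}{\mn{nil}}
\newcommand{\EL}{\mathcal{EL}}
\newcommand{\ELI}{\mathcal{ELI}}
\newcommand{\ELF}{\mathcal{ELF}}
\newcommand{\ELH}{\mathcal{ELH}_\bot}
\newcommand{\ELHF}{\mathcal{ELHF}_\bot}
\newcommand{\HS}{\text{Horn-}\mathcal{SHIF}}
\newcommand{\CQ}{\mathrm{CQ}}
\newcommand{\AQ}{\mathrm{AQ}}
\newcommand{\Exp}{\textup{\textsc{ExpTime}}}

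\title{First-Order Rewritability and Containment in Horn Description
Logics: A Short Proof and a Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof that FO-rewritability and containment of
ontology-mediated conjunctive queries are 2\Exp-complete for
description logics between $\ELI$ and $\HS$ and \Exp-complete between
$\EL$ and $\ELH$, and that a UCQ-rewriting can be computed whenever an
FO-rewriting exists. As in the original theorem of Bienvenu, Hansen,
Lutz, and Wolter, functional roles have no proper subroles, roles in
queries have no transitive subroles, and \Exp-hardness is inherited
from known results on atomic queries. The original theorem claims the
\Exp{} bound also for $\ELHF$. That claim is false: we show that both
problems are 2\Exp-hard already for $\EL$ with two functional roles.
The \Exp{} bound does hold for $\ELHF$ when the data signature
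contains no functional role.
\end{abstract}

\section{Introduction}

An ontology lets a query return answers that are only implicit in the
data. The resulting \emph{ontology-mediated query (OMQ)} is a triple
$(\T,\Sigma,q)$ made of a description logic (DL) TBox $\T$, a
signature $\Sigma$ for the data, and a query $q$. If the OMQ can be
rewritten into first-order logic (FO), then an ordinary SQL engine can
answer it. DL-Lite was designed so that this is always possible
\citep{dllite}. In other Horn DLs it depends on the OMQ, and one wants
to decide whether a rewriting exists. A companion problem is to decide
whether one OMQ is contained in another. We write
$(\mathcal{L},\mathcal{Q})$ for the language of OMQs with a TBox from
$\mathcal{L}$ and a query from $\mathcal{Q}$, where $\mathcal{Q}$ will
be the atomic queries (AQs) or the conjunctive queries (CQs).

The reference result for CQs is Theorem~5 of \citet{bhlw}. It states
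that both problems are 2\Exp-complete between $(\ELI,\CQ)$ and
$(\HS,\CQ)$, that they are \Exp-complete between $(\EL,\AQ)$ and
$(\ELHF,\CQ)$, and that rewritings can be computed as unions of CQs
(UCQs). The purpose of this paper is to give a simple proof, under the
same conventions on functional and transitive roles
(Section~\ref{sec:prelim}).

One part of the statement has to be corrected. A functional role
passes information forward along an edge of the data, as an inverse
role does. We show that both problems are 2\Exp-hard in $(\ELF,\CQ)$,
so by the time hierarchy theorem \emph{the \Exp{} bound for
$(\ELHF,\CQ)$ is false}. We prove that bound for all OMQs from
$(\ELHF,\CQ)$ with no functional role in $\Sigma$, which covers
$(\ELH,\CQ)$. The other assertions of the theorem are obtained in
full.

Three ideas shorten the proof.
\begin{enumerate}
\item Rewritability fails exactly when one component of the query can
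  depend on two assertions that are arbitrarily far apart in an almost
  tree-shaped ABox. This criterion applies to all CQs at once, so we
  need no reductions to connected or to Boolean queries.
\item What such an ABox entails can be certified by writing a type and
  a short list of implications at each node. The criterion thereby
  becomes finiteness of a context-free language. This replaces the
  pumping argument, the depth counters, and the two-way alternating
  automata of the original proof.
\item A walk in a tree that is allowed a limited number of pauses can
  test a clause on the labels of a path. A CQ made of parallel walks
  therefore tests an entire CNF. This is the only query gadget in our
  lower bound, and it serves $\ELI$ and $\ELF$ alike.
\end{enumerate}
We use three textbook results: Hanf locality, the equality of
alternating exponential space and 2\Exp, and the polynomial time tests
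for emptiness and finiteness of context-free languages. Like the
original proof, we take \Exp-hardness for $(\EL,\AQ)$ from earlier
work.

\medskip\noindent\textbf{Related work.}
From \citet{bhlw} we keep pseudo tree ABoxes, the appeal to locality,
and the way in which hardness passes from containment to
rewritability. Deciding boundedness by a finiteness test goes back to
\citet{cgkv}. \citet{bblp} apply this to minimal witnesses for guarded
rules. There, checking that \emph{every} fact is needed costs an
exponential, which they save by turning to cost automata; we check
only two facts. Our types are computed by elimination \citep{pratt}.
Our query pieces are a variant of the splittings of \citet{lutz} and
the tree witnesses of \citet{kkz}, and we count them as in
\citep{lutz,ls}. The lists of implications play the role of the
annotations of \citet{vardi} and the transfer sequences of
\citet{bhlw}.

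Storing configurations in binary trees and finding errors with a query
is a standard scheme \citep{lutz,bms,bbs}. \citet{lutz} obtains steps
that may stay in place by composing a role with its inverse, and
\citet{br} use loops to simulate disjunction. \citet{kkpz} evaluate
Boolean formulas on path labels with a single CQ, by a different
construction. Our counting of pauses resembles the reduction for
common subsequences of \citet{maier}.

\section{Preliminaries and Basic Observations}
\label{sec:prelim}

A \emph{role} is a role name $r$ or its inverse $r^-$, and
$(r^-)^-=r$. A \emph{$\HS$ TBox} $\T$ is a finite set of role
inclusions (RIs) $r\sqsubseteq s$, assertions $\mn{func}(r)$ and
$\mn{trans}(r)$, and concept inclusions (CIs) $L\sqsubseteq R$, where
\[
L ::= \top \mid \bot \mid A \mid L\sqcap L \mid L\sqcup L \mid \exists r.L,
\qquad
R ::= \top \mid \bot \mid A \mid \neg A \mid R\sqcap R \mid
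\neg L\sqcup R \mid \exists r.R \mid \forall r.R .
\]
An $\EL$ TBox consists of CIs between concepts built from $\top$,
concept names, $\sqcap$, and $\exists r$ with $r$ a role name. The
symbols $\mathcal{I}$, $\mathcal{H}$, $\mathcal{F}$, $\bot$ add
inverse roles, RIs, functionality assertions, and $\bot$.

An \emph{ABox} $\A$ is a finite non-empty set of assertions $A(a)$ and
$r(a,b)$, and $\mn{Ind}(\A)$ is its set of individuals. A
\emph{$\Sigma$-ABox} uses only concept and role names from $\Sigma$.
We identify $r(a,b)$ with $r^-(b,a)$, in ABoxes and in queries. The
semantics is the usual one, with individuals denoting themselves. An
ABox is \emph{consistent} with $\T$ if the two have a common model. It
\emph{respects functionality} if no individual has two $r$-successors
in it for any $\mn{func}(r)\in\T$.

Let $Q=(\T,\Sigma,q)$ be an OMQ with $q$ a CQ, and let $|Q|$ be its
size. We write $\A\models Q(\ab)$ or $\A,\T\models q(\ab)$ if $\ab$ is
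a tuple over $\mn{Ind}(\A)$ and $q(\ab)$ holds in all models of $\A$
and $\T$. This is the case iff $\A,\T\models p(\ab)$ for every
connected component $p$ of $q$, where $p$ ignores the values of answer
variables that it does not contain. An \emph{FO-rewriting} of $Q$ is
an FO formula $\varphi$, with equality and without constants, such
that for all $\Sigma$-ABoxes $\A$ consistent with $\T$ and all $\ab$,
we have $\A\models Q(\ab)$ iff $\varphi(\ab)$ holds in $\A$ viewed as
a structure. A \emph{UCQ-rewriting} may equate answer variables and
may be the empty disjunction. For $Q_i=(\T_i,\Sigma,q_i)$,
\emph{containment} $Q_1\subseteq Q_2$ means that $\A\models Q_1(\ab)$
implies $\A\models Q_2(\ab)$ for all $\Sigma$-ABoxes $\A$ consistent
with both TBoxes.

Let $\sqsubseteq^*$ be the least preorder on roles with
$r\sqsubseteq^* s$ and $r^-\sqsubseteq^* s^-$ for every RI
$r\sqsubseteq s$ in $\T$. Call $s$ \emph{transitive} if $\T$ contains
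$\mn{trans}(s)$ or $\mn{trans}(s^-)$. We adopt the two conventions of
\citet{bhlw}. If $\mn{func}(r)\in\T$, then $r$ is not transitive and
$s\sqsubseteq^* r$ only for $s=r$. If $r$ occurs in $q$, then no
$s\sqsubseteq^* r$ is transitive.

An OMQ is \emph{directed} if $\T$ is an $\ELHF$ TBox and $\Sigma$
contains no functional role.

We make three observations. The first is the usual normal form
\citep{hms,kazakov}, which we assume in all upper bound arguments.
Here and below, $A,B$ are concept names and $S$ is a possibly empty
set of concept names. All proofs are in the appendix.

\begin{proposition}\label{prop:nf}
In polynomial time, and without changing consistency, answers, or
directedness, one can replace the TBox of an OMQ by one that has no
transitivity assertions and only CIs of the forms
\[
\textstyle\bigsqcap S\sqsubseteq B,\qquad
\bigsqcap S\sqsubseteq\bot,\qquad
\exists r.\bigsqcap S\sqsubseteq B,\qquad
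A\sqsubseteq\exists r.B .
\]
\end{proposition}

\paragraph{Models as typings.}
Fix a finite set $N$ of concept names that includes those in $Q$. An
$r$-successor that satisfies $t\subseteq N$ forces its predecessor to
satisfy
\begin{align*}
\pre_r(t)={}&\{B\mid \exists s.\textstyle\bigsqcap S\sqsubseteq B\in\T,\
r\sqsubseteq^* s,\ S\subseteq t\}\\
&\cup\{B\mid A\sqsubseteq\exists r^-.B\in\T,\ \mn{func}(r^-)\in\T,\
A\in t\}.
\end{align*}
The \emph{types} form the greatest family of sets $t\subseteq N$ such
that
\begin{itemize}
\item[(T1)] every member $t$ satisfies the CIs of the first two forms;
\item[(T2)] for every member $t$ and $A\sqsubseteq\exists r.B\in\T$
  with $A\in t$, there is a member $t'$ with $B\in t'$,
  $\pre_r(t')\subseteq t$, and $\pre_{r^-}(t)\subseteq t'$.
\end{itemize}
They are computed by starting from all subsets of $N$ and repeatedly
removing violators. A \emph{typing} of $\A$ assigns a type $\tau(a)$
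to each individual so that $A\in\tau(a)$ for all $A(a)\in\A$ and
$\pre_r(\tau(b))\subseteq\tau(a)$ for all $r(a,b)\in\A$, inverse roles
included.

A \emph{derivation} for $\A$ is a list of distinct facts $B(a)$ with
$B\in N$ and $a\in\mn{Ind}(\A)$. Each fact comes with one of the
following justifications, where $S_b$ denotes the set of names listed
for $b$ before it:
\begin{itemize}
\item[(D1)] $B(a)\in\A$, or $B$ belongs to every type that includes
  $S_a$;
\item[(D2)] $B\in\pre_r(S_b)$ for an assertion $r(a,b)\in\A$, called
  the \emph{support} of the fact.
\end{itemize}

A \emph{forest} over an ABox $\K$, its \emph{core}, is obtained from
$\K$ by repeatedly attaching a fresh \emph{child} $w$ to an individual
$v$, by means of one assertion $r(v,w)$ and any concept assertions
about $w$. It is \emph{directed} if $r$ is always a role name. Thus
every ABox is a directed forest over itself. An interpretation is
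\emph{based on} a possibly infinite forest $\F$ if its domain is
$\mn{Ind}(\F)$ and each role $s$ denotes
$\{(v,w)\mid r(v,w)\in\F,\ r\sqsubseteq^* s\}$.

\begin{lemma}\label{lem:typing}
\leavevmode
\begin{enumerate}
\item Every model of $\A$ and $\T$ induces a typing of $\A$.
\item If $\A$ respects functionality, then every typing of $\A$ is
  induced by a model of $\A$ and $\T$ that is based on a forest over
  $\A$. The forest is directed if $\T$ has no inverse roles.
\item If $\A$ has a typing, then it has a least one, and every maximal
  derivation lists exactly its facts.
\end{enumerate}
\end{lemma}

In particular, an ABox is consistent iff it respects functionality and
has a typing.

\paragraph{Queries as concept names.}
For a non-empty connected set $C$ of quantified variables of $q$, let
$q_C$ consist of the atoms that mention a variable from $C$, and let
$\partial C=\mn{var}(q_C)\setminus C$. If $Q$ is not directed, every
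such $C$ is a \emph{piece}. If $Q$ is directed, a piece must in
addition have a \emph{level function}
$\lambda:C\cup\partial C\to\mathbb{N}$ that is zero exactly on
$\partial C$ and satisfies $\lambda(y)=\lambda(x)+1$ for all
$r(x,y)\in q_C$ with $r$ a role name. For each piece we take a fresh
concept name $P_C$. It is meant to hold at $v$ if $q_C$ has a match
that sends all of $\partial C$ to $v$.

Let $p$ be $q$, a component of $q$, or some $q_C$. A \emph{split} of
$p$ over an ABox $\K$ consists of a set $X\subseteq\mn{var}(p)$, which
includes $\partial C$ in the last case, and a map
$g:\mn{var}(p)\to\mn{Ind}(\K)$ such that
\begin{itemize}
\item for each $s(x,y)\in p$ with $x,y\in X$, there is an
  $r(g(x),g(y))\in\K$ with $r\sqsubseteq^* s$;
\item each connected component $D$ of $\mn{var}(p)\setminus X$ is a
  piece, and $g$ has a constant value $g_D$ on $D\cup\partial D$.
\end{itemize}
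The split \emph{demands} the facts $P_D(g_D)$ and the facts $A(g(x))$
with $A(x)\in p$ and $x\in X$.

Fix a role name $\nil$ that does not occur in $Q$. Let $r$ range over
$\nil$, the role names in $Q$, and, unless $Q$ is directed, their
inverses. The TBox $\T^+$ extends $\T$ with the CI
\[
\textstyle\exists r.\bigsqcap S\sqsubseteq P_C
\]
for every piece $C$ and every split of $q_C$ over $\{r(a,b)\}$ that
sends $\partial C$ to $a$ and $C$ to $b$. All demands of such a split
concern $b$, and $S$ is the set of names demanded. From now on, types,
typings, and derivations refer to $\T^+$, with $N$ consisting of the
concept names in $Q$ and the $P_C$. We write $\tau_\A$ for the least
typing of $\A$.

\begin{lemma}\label{lem:split}
\leavevmode
\begin{enumerate}
\item There are at most $2^{|q|}$ pieces, and at most $2|q|$ if $Q$ is
  directed.
\item Let $\B$ be a $(\Sigma\cup\{\nil\})$-ABox that is consistent
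  with $\T$ and is a forest over $\K$, directed if $Q$ is. Then $\B$
  is consistent with $\T^+$. If $p$ is $q$ or a component of $q$, and
  $\ab$ is from $\K$, then $\B,\T\models p(\ab)$ iff $\tau_\B$ meets
  the demands of a split of $p$ over $\K$ that maps the answer
  variables as prescribed by $\ab$.
\item Homomorphisms between $\Sigma$-ABoxes that are consistent with
  $\T$ preserve answers to $Q$.
\end{enumerate}
\end{lemma}

Throughout, $n$ is $2|Q|$ plus the number of pieces. Thus $|N|\le n$,
and $\T^+$ and its types can be computed in time
$2^{\mathrm{poly}(n)}$.

\section{Main Results}

\begin{theorem}\label{thm:main}
Under the conventions of Section~\ref{sec:prelim}, the following holds
for both FO-rewritability and containment.
\begin{enumerate}
\item The problem is 2\Exp-complete in every OMQ language that
  includes $(\ELI,\CQ)$ or $(\ELF,\CQ)$ and is included in
  $(\HS,\CQ)$.
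\item It is \Exp-complete in every language of directed OMQs that
  includes $(\EL,\AQ)$, and hence in every language between
  $(\EL,\AQ)$ and $(\ELH,\CQ)$.
\end{enumerate}
A UCQ-rewriting can be computed for every FO-rewritable OMQ from
$(\HS,\CQ)$.
\end{theorem}

Both upper bounds come from one algorithm that runs in time
$2^{\mathrm{poly}(n)}$; the two cases differ only in the number of
pieces. This also recovers Theorem~6 of \citet{bhlw}, by which the
running time is double exponential only in the size of the CQs. The
lower bound in Point~1 is proved in Section~\ref{sec:lower}. The one
in Point~2 is known: with the ABox signature as part of the input,
containment \citep{blw12} and FO-rewritability \citep{blw13} are
\Exp-hard in $(\EL,\AQ)$.

The following example shows where the original argument for $\ELHF$
fails.

\begin{example}
Let $Q=(\{\mn{func}(r),A\sqsubseteq\exists r.A\},\{A,r\},A(x))$. On a
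consistent ABox, $a$ is an answer iff there is an $r$-path \emph{to}
$a$ from an individual asserted to be in $A$. Hence $Q$ is not
FO-rewritable. In a directed forest, however, every path to a core
individual lies inside the core, so the trees never contribute to an
answer there. Theorem~9 of \citet{bhlw} asserts that directed forests
suffice for $\ELHF$, and would thus declare $Q$ FO-rewritable.
\end{example}

\section{Semantic Characterization}
\label{sec:char}

A \emph{pseudo tree} is a $(\Sigma\cup\{\nil\})$-ABox that is a forest
over a $\Sigma$-ABox with at most $n$ individuals, has at most $n$
children per individual, and is directed if $Q$ is. We write
$\A-\alpha$ for $\A$ without the assertion $\alpha$. When an assertion
that links $v$ to its child $w$ is deleted from a pseudo tree, we put
$\nil(v,w)$ in its place, so that the result is again a pseudo tree.
This is the only purpose of $\nil$. As $\nil$ does not occur in $Q$,
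erasing all $\nil$-assertions changes neither consistency nor the
entailment of $q$ and its components at core tuples.

\begin{lemma}\label{lem:unravel}
Let $\A$ be a $\Sigma$-ABox consistent with $\T$, and let
$\A\models Q(\ab)$. Then there is a $\nil$-free pseudo tree $\B$ with
$\ab$ in its core such that $\B\models Q(\ab)$, some homomorphism from
$\B$ to $\A$ fixes $\ab$, and $\B$ is consistent with every TBox in
normal form with which $\A$ is consistent.
\end{lemma}

Let $\A\models Q(\ab)$. An assertion $\alpha\in\A$ is \emph{critical}
for a component $p$ of $q$ if $\ab$ still occurs in $\A-\alpha$ and
$\A-\alpha,\T\not\models p(\ab)$. A \emph{critical pair} consists of
two assertions that are critical for the same component. If
$\alpha,\beta$ is such a pair, then $Q$ distinguishes the disjoint
unions
\begin{equation}\label{eq:swap}
\A\uplus(\A-\alpha-\beta)\qquad\text{and}\qquad
(\A-\beta)\uplus(\A-\alpha),
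\end{equation}
where $\ab$ is taken in the first summand. When $\beta$ is far from
$\alpha$ and $\ab$ in the Gaifman graph, the two unions look the same
locally. This gives the following.

\begin{lemma}\label{lem:swap}
If $Q$ is FO-rewritable, then there is a $d$ with the following
property. Whenever $\A$ is a $\Sigma$-ABox consistent with $\T$,
$\A\models Q(\ab)$, and $\alpha,\beta$ is a critical pair, some
individual of $\beta$ is within distance $d$ of an individual of
$\alpha$ or $\ab$.
\end{lemma}

A \emph{witness} is a pseudo tree $\B$ consistent with $\T$ together
with a core tuple $\ab$ such that $\B\models Q(\ab)$. In witnesses, we
consider only critical pairs of $\Sigma$-assertions outside the core.
The \emph{star} of an individual $v$ consists of the concept
assertions about $v$ and the assertions that link $v$ to its children.
These assertions are said to \emph{sit at} $v$. The \emph{gap} of
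$\alpha,\beta$ is the number of individuals $v$ such that exactly one
of $\alpha,\beta$ sits at or below $v$.

\begin{theorem}\label{thm:char}
For an OMQ $Q$ from $(\HS,\CQ)$ in normal form, the following are
equivalent:
\begin{enumerate}
\item $Q$ has an FO-rewriting;
\item there is a bound $\ell$ on the gaps of critical pairs in
  witnesses;
\item $Q$ has a UCQ-rewriting.
\end{enumerate}
A UCQ-rewriting can be computed from $Q$ and $\ell$.
\end{theorem}

\section{Constructing Automata}
\label{sec:auto}

By Lemma~\ref{lem:split}, what a pseudo tree $\B$ entails can be read
off the values of $\tau_\B$ on the core. Any typing bounds these
values from above. To bound them from below, we record at each
individual a few implications that are enforced by its subtree.

A \emph{summary} is a set of at most $n$ implications $S\to B$ with
$S\subseteq N$ and $B\in N$. A type $t$ satisfies $S\to B$ if
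$S\not\subseteq t$ or $B\in t$. A \emph{certificate} for $\B$ assigns
a type $\tau(v)$ and a summary $F(v)$ to every individual so that
\begin{itemize}
\item[(C1)] $\tau$ is a typing of $\B$;
\item[(C2)] for all $v$ and all typings $\sigma$ of the star of $v$
  (defined on $v$ and its children): if $\sigma(w)$ satisfies $F(w)$
  for every child $w$, then $\sigma(v)$ satisfies $F(v)$;
\item[(C3)] for all typings $\sigma$ of the core: if $\sigma(a)$
  satisfies $F(a)$ for every core individual $a$, then
  $\tau(a)\subseteq\sigma(a)$ for every core individual $a$.
\end{itemize}

\begin{lemma}\label{lem:cert}
A pseudo tree $\B$ that respects functionality has a certificate iff
it is consistent with $\T$. In every certificate, $\tau$ agrees with
$\tau_\B$ on the core.
\end{lemma}

An ordinary nondeterministic bottom-up tree automaton can guess and
check a certificate. Its state at $v$ consists of $\tau(v)$, $F(v)$,
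and the star of $v$ up to renaming, with the children ordered. A
transition $(s_1,\dots,s_k)\to s$ checks (C1) and (C2) on the star in
$s$, and checks that this star together with the stars of the children
respects functionality. Finally, the automaton reads the core and the
states of its individuals. It checks that the stars agree with the
core on concept assertions and together with it respect functionality,
and it checks (C1) and (C3) on the core. At this point, Lemmas
\ref{lem:cert} and~\ref{lem:split} tell it, for every core tuple,
whether $q$ and each of its components is entailed.

There are $2^{\mathrm{poly}(n)}$ summaries, stars, cores, typings of a
star or core, and splits over a core, and $k\le n$. So the automaton
can be written down by brute force in time $2^{\mathrm{poly}(n)}$. The
same is true when it checks two or three certificates in parallel.

\paragraph{Containment.}
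Given $Q_1$ and $Q_2$, treat both as non-directed unless both are
directed, and use the larger of the two values of $n$. Neither choice
affects the preceding lemmas. By Lemma~\ref{lem:unravel} for $Q_1$ and
Lemma~\ref{lem:split}(3) for $Q_2$, we have $Q_1\not\subseteq Q_2$ iff
some pseudo tree that is consistent with both TBoxes has a core tuple
that is an answer to $Q_1$ and not to $Q_2$. An automaton with one
certificate for each OMQ recognizes these pseudo trees, and we test it
for emptiness.

\paragraph{FO-rewritability.}
Now the automaton reads a pseudo tree $\B$ in which two
$\Sigma$-assertions $\alpha,\beta$ outside the core are marked. The
stars include the marks, and the state at $v$ also records which marks
sit at or below $v$. This lets the automaton verify that each mark is
placed exactly once. With certificates for $\B$, $\B-\alpha$, and
$\B-\beta$, it accepts iff, for some core tuple, $\B$ is a witness
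with critical pair $\alpha,\beta$.

View its states as the nonterminals of a context-free grammar with a
single terminal $c$. A transition $(s_1,\dots,s_k)\to s$ yields the
production $s\to c\,s_1\cdots s_k$ if $s$ records exactly one mark,
and $s\to s_1\cdots s_k$ otherwise. The start symbol produces
$s_1\cdots s_k$ whenever a core with these states is accepted. The
grammar generates $c^g$ iff $g$ is the gap of a critical pair in a
witness. By Theorem~\ref{thm:char}, $Q$ is FO-rewritable iff this
language is finite. If it is finite, then we can compute a bound
$\ell$ on the length of its words, and from it a UCQ-rewriting.

\medskip
Emptiness and finiteness can be tested in time polynomial in the size
of the automaton or grammar \citep{hu}. This proves the upper bounds
and the last sentence of Theorem~\ref{thm:main}.

\section{Lower Bounds}
\label{sec:lower}

\begin{theorem}\label{thm:lower}
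In each of $(\ELI,\CQ)$ and $(\ELF,\CQ)$, containment and
FO-rewritability are 2\Exp-hard. Connected Boolean CQs suffice, as do
two functional roles for $\ELF$ and a shared TBox for containment.
\end{theorem}

We work with finite rooted trees $t$ whose edges are labeled with
letters from an alphabet $\Gamma$ and whose nodes may be marked
$\mn{Even}$ or $\mn{Odd}$. To encode $t$ as an ABox $\A_t$, first give
every node a \emph{loop}, that is, an unlabeled edge with that node as
its only end. The individuals of $\A_t$ are the nodes $v$, the edges
and loops $e$, and the pairs $(v,e)$ with $v$ an end of $e$. The
assertions are the marks and
\[
r((v,e),v),\qquad s((v,e),e),\qquad
\mn{Not}_a(e)\ \text{ for each $a\in\Gamma$ that is not the label of $e$.}
\]
Let $\Sigma$ be the signature of these assertions. The ABox $\A_t$ is
tree-shaped, and both $r$ and $s$ are functional in it.

A \emph{step} from $x$ to $x'$ is the CQ
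$\exists d\,e\,d'\;r(d,x)\wedge s(d,e)\wedge s(d',e)\wedge r(d',x')$.
In $\A_t$, it either stays at a node or crosses one edge of $t$. An
\emph{$a$-avoiding step} has the additional atom $\mn{Not}_a(e)$. It
can still stay, using the loop, and it can cross exactly the edges not
labeled $a$.

Fix a length $L$. A \emph{pattern} is a non-empty list
$(i_1,a_1),\dots,(i_k,a_k)$ with $1\le i_1<\dots<i_k\le L$ and
$a_j\in\Gamma$. A path with labels $z_1\cdots z_L$ \emph{avoids} the
pattern if $z_{i_j}\ne a_j$ for some $j$. The \emph{chain} of the
pattern is a sequence of $L+k-1$ steps in which step number $i_j+j-1$
is $a_j$-avoiding, for each $j$, and the other steps are unrestricted.

\begin{lemma}\label{lem:chain}
Let $v,v'$ be nodes at distance $L$ in $t$. The chain of a pattern
leads from $v$ to $v'$ in $\A_t$ iff the path from $v$ to $v'$ avoids
the pattern.
\end{lemma}

For a set $\Pi$ of patterns, a \emph{$\Pi$-path} is a path of length
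$L$ from an $\mn{Even}$ node to an $\mn{Odd}$ node that avoids every
pattern in $\Pi$. A \emph{tree grammar} has productions
$Z\to M[a_1Z_1,\dots,a_kZ_k]$. Such a production creates a node with
the set of marks $M$ and attaches to it, by edges labeled
$a_1,\dots,a_k$, trees generated from the nonterminals
$Z_1,\dots,Z_k$.

\begin{lemma}\label{lem:atm}
It is 2\Exp-hard to decide, given a tree grammar, a length $L$ in
unary, and a set $\Pi$ of patterns, whether every generated tree has a
$\Pi$-path. This holds even if $\mn{Even}$ and $\mn{Odd}$ nodes are at
distance at least $L$ in all generated trees.
\end{lemma}

Theorem~\ref{thm:lower} follows by writing the grammar as a TBox and
letting the query run the chains of all patterns in parallel.

\section{Conclusion}

The upper bounds rest on one locality argument and one automaton, and
the double exponential lower bounds on one query gadget. The extra
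exponential is caused by information that travels along data edges in
both directions, which inverse roles and functional roles both make
possible. We have not revisited the results of \citet{bhlw} on rooted
queries. It would be interesting to see whether certificates and
chains shorten those proofs too.

\appendix
\section*{Appendix}

\section{Proofs for Section~\ref{sec:prelim}}

\begin{proof}[Proof of Proposition~\ref{prop:nf}]
Introduce fresh names for subconcepts, and split disjunctions on the
left and conjunctions on the right. Replace $A\sqsubseteq\neg B$ by
$A\sqcap B\sqsubseteq\bot$, replace $A\sqsubseteq\neg B\sqcup B'$ by
$A\sqcap B\sqsubseteq B'$, and replace $A\sqsubseteq\forall r.B$ by
$\exists r^-.A\sqsubseteq B$. This gives a conservative extension with
CIs of the required forms, each existential restriction being applied
to a single name.

Next, for each CI $\exists r.A\sqsubseteq B$ and each transitive
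$s\sqsubseteq^* r$, add $\exists s.A\sqsubseteq A_s$,
$\exists s.A_s\sqsubseteq A_s$, and $A_s\sqsubseteq B$ with $A_s$
fresh. Drop the transitivity assertions. A model of the old TBox
becomes a model of the new one if we interpret $A_s$ as $\exists s.A$.
A model of the new TBox becomes a model of the old one if we add to
each role $r$ the transitive closures of all transitive
$s\sqsubseteq^* r$. Indeed, the new CIs keep
$\exists r.A\sqsubseteq B$ true, and by our conventions the functional
roles and the roles in $q$ do not change.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:typing}]
(1) In a model $\I$, let $t_v$ be the set of names from $N$ that hold
at $v$. If $(v,w)\in r^\I$, then $\pre_r(t_w)\subseteq t_v$; for the
second half of $\pre_r$, note that $v$ is the only $r^-$-successor of
$w$. So the sets $t_v$ form a family with (T1) and (T2), and
$a\mapsto t_a$ is a typing.

(2) Extend $\A$ and its typing $\tau$ by applying the following rule
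fairly. If $A\sqsubseteq\exists r.B\in\T$, $A\in\tau(v)$, and $v$ has
no $r$-successor whose type contains $B$, then attach a child $w$ by
$r(v,w)$ and give it a type provided by (T2). The map $\tau$ remains a
typing. If $r$ is functional and $r(v,w')$ is already present, then
$B\in\pre_{r^-}(\tau(v))\subseteq\tau(w')$, so the rule does not
apply. The resulting forest therefore respects functionality.

Take the interpretation based on this forest in which $\tau$
interprets the concept names. It satisfies the RIs by definition, and
the functionality assertions because functional roles have no proper
subroles. It satisfies the CIs by (T1), by the first half of $\pre_r$,
and by the rule.

(3) Since $\pre_r$ is monotone, induction shows that the facts of a
derivation hold in every typing. Also by monotonicity, the pairwise
intersections of types form a family with (T1) and (T2), so types are
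closed under intersection. Let $S_a$ be the set of names that a
maximal derivation lists for $a$. It is included in a type, since $\A$
has a typing. By (D1), it is the intersection of all types that
include it, and hence is a type. By (D1) and (D2), $a\mapsto S_a$ is a
typing.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:split}]
(1) Only the directed case needs an argument. A piece $C$ with
$\partial C=\emptyset$ is a component of $q$. Otherwise choose
$y\in C$ adjacent to $\partial C$, so that $\lambda(y)=1$. A walk in
$q$ that starts at $y$ stays in $C$ iff it never reaches level $0$,
that is, iff no prefix of it traverses more atoms backwards than
forwards. Since $C$ is connected, it is the set of endpoints of such
walks. Thus $y$ determines $C$.

(2) Let $\I$ be a model of $\B$ and $\T$, and give each $P_C$ its
intended meaning. Suppose that the ABox and the demands of a split
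$(X,g)$ hold in $\I$, under some assignment of elements to its
individuals. Then $g|_X$ and the matches of the $q_D$ combine to a
match of the query that was split, because each of its atoms lies
within $X$ or in exactly one $q_D$. Applied to the splits that define
$\T^+$, this shows that $\I$ is a model of $\T^+$. So $\B$ is
consistent with $\T^+$, and all facts of $\tau_\B$ hold in $\I$.
Applied to a split of $p$, it now gives the ``if'' direction.

For ``only if'', let $\I$ be the model of $\T^+$ that
Lemma~\ref{lem:typing}(2) provides for $\tau_\B$. It is based on a
forest over $\K$, which is directed if $Q$ is.

\smallskip\noindent\emph{Claim.} Let $C$ be a non-empty connected set
of quantified variables. If a match $h$ of $q_C$ in $\I$ sends
$\partial C$ to $v$ and $C$ strictly below $v$, then $C$ is a piece
and $v\in P_C^\I$.

\smallskip
In the directed case, the depth below $v$ is a level function, so $C$
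is a piece. We show $v\in P_C^\I$ by induction on the greatest depth
of $h(C)$ below $v$. As $C$ is connected, $h(C)$ lies in the subtree
of one child $w$ of $v$, attached by some $r(v,w)$. Let
$X=\partial C\cup h^{-1}(w)$. For each component $D$ of
$C\setminus X$, the match sends $D$ strictly below $w$, and therefore
sends $\partial D$ to $w$. By induction, $D$ is a piece and
$w\in P_D^\I$. So $X$, with $\partial C\mapsto v$ and $C\mapsto w$, is
a split of $q_C$ over $\{r(v,w)\}$ whose demands hold in $\I$. Its CI
in $\T^+$ gives $v\in P_C^\I$, which proves the claim.

Now take a match $h$ of $p(\ab)$ in $\I$. Let $X$ be the set of
variables mapped to the core, and let $g(x)$ be the core individual at
or above $h(x)$. The claim applies to every component of
$\mn{var}(p)\setminus X$. Hence $(X,g)$ is a split whose demands hold
in $\I$, that is, in $\tau_\B$.

(3) Let $h$ be a homomorphism from $\B$ to $\A$. Then $\tau_\A\circ h$
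is a typing of $\B$ and so includes $\tau_\B$. Apply (2) to both
ABoxes, each being its own core, and compose the split with $h$.
\end{proof}

\section{Proofs for Section~\ref{sec:char}}

\begin{proof}[Proof of Lemma~\ref{lem:unravel}]
By Lemma~\ref{lem:split}(2), the answer $\ab$ is given by a split
$(X,g)$ of $q$ over $\A$ whose demands are met by $\tau_\A$. For each
individual in the range of $g$, choose an assertion in which it
occurs. Let $\K$ be the restriction of $\A$ to the at most $2|q|$
individuals of these assertions. Then $(X,g)$ is a split over $\K$.

Fix a maximal derivation for $\A$, say of length $m$. We build $\B$
and a homomorphism $h$ to $\A$, starting from $\K$ and the identity.
Process all individuals $v$ of depth less than $m$, from the top down.
For each support $r(h(v),b)$ of a fact about $h(v)$, check whether $v$
already has an $r$-successor with image $b$. If not, attach a child
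$w$ by $r(v,w)$, set $h(w)=b$, and copy the concept assertions of $b$
to $w$.

Each individual gets at most $|N|\le n$ children. If $Q$ is directed,
then $\pre_{r^-}(t)=\emptyset$ for all role names $r\in\Sigma$ and all
$t$, so all supports use role names and $\B$ is directed. Thus $\B$ is
a pseudo tree. For every role $r$, the map $h$ is injective on the
$r$-successors of each individual, so $\B$ respects every
functionality assertion that $\A$ respects. Typings of $\A$, for any
TBox, pull back along $h$. Lemma~\ref{lem:typing} now gives the
statement about consistency.

If the $i$-th fact of the derivation is $B(a)$, then $B\in\tau_\B(v)$
for all $v\in h^{-1}(a)$ of depth at most $m-i$. This follows by
induction on $i$. Case (D1) is immediate. In case (D2), with support
$r(a,b)$, the individual $v$ has an $r$-successor in $h^{-1}(b)$ of
depth at most $m-i+1$, and the induction hypothesis applies to it. In
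particular, $\tau_\B$ includes $\tau_\A$ on the core. So it meets the
demands of $(X,g)$, and $\B\models Q(\ab)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:swap}]
We use Hanf locality \citep{fsv}: for every FO sentence there is a
radius $\rho\ge1$ such that two finite structures agree on the
sentence whenever some bijection between them preserves the
isomorphism type of the $\rho$-neighborhood of every element. Turn a
rewriting of $Q$ into a sentence by marking the entries of $\ab$ with
fresh unary predicates. Take its radius $\rho$, and let $d=2\rho$.

Suppose that $\alpha,\beta$ are critical for $p$ and that $\beta$ is
at distance more than $d$ from $\alpha$ and $\ab$. Disjoint unions of
models of $\T$ are models of $\T$, so both ABoxes in~\eqref{eq:swap}
are consistent. The left one entails $q(\ab)$. For the right one, take
the disjoint union of models of $\A-\beta$ and $\A-\alpha$ that refute
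$p(\ab)$. A match of the connected query $p(\ab)$ would lie in one
summand, and in the first one unless $p$ is Boolean. So there is no
match, and the right ABox does not entail $q(\ab)$.

Regard both ABoxes as structures on $\mn{Ind}(\A)\times\{1,2\}$, and
consider the $\rho$-ball of an individual $v$ in $\A$. If it does not
meet $\beta$, then deleting $\beta$ is invisible from $v$, and we map
$(v,i)$ to $(v,i)$. Otherwise it meets neither $\alpha$ nor $\ab$.
Then deleting $\alpha$ and marking $\ab$ are invisible from $v$, and
we map $(v,i)$ to $(v,3-i)$. This bijection preserves
$\rho$-neighborhoods. In particular, it restricts to a bijection
between the elements that occur in assertions. Hence the rewriting
does not distinguish the two ABoxes, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:char}]
The implication $3\Rightarrow1$ is trivial.

$1\Rightarrow2$. Let $\alpha,\beta$ be a critical pair of gap $g$ in a
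witness, where $\beta$ sits at least as deep as $\alpha$. Then $\beta$
is at distance at least $g/2-1$ from the core and at least $g-4$ from
$\alpha$. Erasing the $\nil$-assertions does not decrease distances,
so Lemma~\ref{lem:swap} gives $g\le2d+4$.

$2\Rightarrow3$. Let $M=n^3+2n^2(n+2)^\ell$. Consider, up to
isomorphism, all pairs $(\B,\mathbf{b})$ such that $\B$ is a
$\Sigma$-ABox with at most $M$ assertions, $\B$ is consistent with
$\T$, and $\B\models Q(\mathbf{b})$. Let $\varphi$ be the disjunction
of these pairs, read as CQs. It is computable by Lemmas
\ref{lem:typing} and~\ref{lem:split}(2). By Lemma~\ref{lem:split}(3),
it returns only answers to $Q$ on consistent ABoxes.

Conversely, let $\A$ be consistent and $\A\models Q(\ab)$. Take the
witness from Lemma~\ref{lem:unravel}, and delete $\Sigma$-assertions
outside the core for as long as it remains a witness. Every remaining
$\Sigma$-assertion outside the core is then critical for one of the at
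most $n$ components of $q$.

Ignore the edges of the core and make its individuals children of a
new root. This gives a tree of degree at most $n+1$, in which the gap
of two assertions is the distance between the nodes where they sit.
The assertions that are critical for a fixed component therefore sit
at no more than $(n+2)^\ell$ nodes, with at most $2n$ at each. The
core has at most $n^3$ assertions. So erasing the $\nil$-assertions
leaves a disjunct of $\varphi$, and this disjunct has a homomorphism
to $\A$ that fixes $\ab$.
\end{proof}

\section{Proofs for Section~\ref{sec:auto}}

\begin{proof}[Proof of Lemma~\ref{lem:cert}]
Suppose that there is a certificate. By (C1), $\B$ is consistent and
$\tau$ includes $\tau_\B$. By (C2) and induction from the leaves,
$\tau_\B(v)$ satisfies $F(v)$ for all $v$. By (C3), $\tau_\B$ then
includes $\tau$ on the core.

Conversely, let $\B$ be consistent. Put $\tau=\tau_\B$ and fix a
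maximal derivation. Call a fact about $v$ \emph{imported} if it has a
support $r(v,b)$ in which $b$ is not a child of $v$. For each fact
$B(v)$ that is not imported, put $S\to B$ into $F(v)$, where $S$ is
the set of names listed for $v$ before $B(v)$.

For (C2), let $\sigma$ be a typing of the star of $v$ that satisfies
the summaries of the children. Let $S\to B$ be in $F(v)$ with
$S\subseteq\sigma(v)$, so that all facts about $v$ that precede $B(v)$
hold in $\sigma$. By induction along the derivation, so do all facts
about children $w$ that precede $B(v)$. Indeed, an imported one
follows from earlier facts about $v$, and any other follows by $F(w)$
from earlier facts about $w$. The justification of $B(v)$ uses only
the star and these facts, so $B\in\sigma(v)$.

For (C3), let $\sigma$ be a typing of the core that satisfies the
summaries. By the same induction, all facts about core individuals $a$
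hold in $\sigma$. An imported one has its support in the core, and any
other follows by $F(a)$ from earlier facts about $a$.
\end{proof}

\section{Proofs for Section~\ref{sec:lower}}

\begin{proof}[Proof of Lemma~\ref{lem:chain}]
Let $z_1\cdots z_L$ be the labels of the path. Suppose that
$z_{i_j}\ne a_j$. Stay in place at all avoiding steps except the
$j$-th, and advance along the path at the remaining $L$ steps. The
$j$-th avoiding step comes after $j-1$ pauses, so it crosses edge
number $i_j$, as it is allowed to.

Now suppose that $z_{i_j}=a_j$ for all $j$ and that the chain leads
from $v$ to $v'$. Since $t$ is a tree, the walk crosses every edge of
the path, and the first crossings occur in order. Say that edge $i$ is
first crossed at step $i+\delta_i$. Then
$0\le\delta_1\le\dots\le\delta_L\le k-1$. The $j$-th avoiding step
ensures $\delta_{i_j}\ne j-1$. By induction $\delta_{i_j}\ge j$, which
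is impossible for $j=k$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:atm}]
Alternating exponential space equals 2\Exp{} \citep{cks}. By building
the input into the machine, it is thus 2\Exp-hard to decide, given an
alternating Turing machine $\mathcal{M}$ and $m\ge2$ in unary, whether
$\mathcal{M}$ accepts when started on cell $0$ of a blank cyclic tape
with $2^m$ cells. The same holds for the complement.

States are existential, universal, accepting, or rejecting, and
acceptance means that there is a finite computation tree with only
accepting leaves. A configuration is a word $c$ of length $2^m$ over
the alphabet $\Lambda$ of tape symbols and state--symbol pairs. We may
assume that a non-halting configuration has two successors, numbered
$0$ and $1$. Cell $j$ of successor $i$ is $f_i(c_{j-1},c_j,c_{j+1})$,
for functions $f_0,f_1:\Lambda^3\to\Lambda$ obtained from the
transition table. Cell numbers are taken modulo $2^m$.

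\smallskip\noindent\emph{The trees.}
A \emph{block} starts with a full binary tree of depth $m$ in which
the two edges below each inner node are labeled $0$ and $1$. Its
bottom nodes are its \emph{cells}. The path to a cell spells the
number of the cell, most significant bit first. Below each cell hangs
a leaf by an edge labeled $(*,b)$, where $b\in\Lambda$ is the
\emph{content} of the cell. Each block has a non-rejecting
\emph{state}, and its contents mention no other state. A
\emph{candidate} is a finite tree of blocks as follows.
\begin{itemize}
\item The contents of the top block form the initial configuration.
\item An accepting block has no child block. An existential block has
  one, with index $0$ or $1$. A universal block has two, with indices
  $0$ and $1$.
\item In a block with index $i$, each cell has three more leaves. They
  hang by edges labeled $(-1,a_{-1})$, $(0,a_0)$, $(1,a_1)$, called
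  \emph{claims}, such that the content of the cell is
  $f_i(a_{-1},a_0,a_1)$.
\item The leaves of a block are marked $\mn{Even}$ or $\mn{Odd}$
  according to the parity of its depth in the tree of blocks. Its root
  is joined to the roots of its child blocks by edges labeled with
  this parity.
\end{itemize}
The candidates are generated by a tree grammar of polynomial size. A
nonterminal needs to remember only the state, index, and parity of the
current block, the depth within it, and, in the top block, whether all
bits so far were $0$.

A \emph{fault} is a claim $(\delta,a)$ at a cell $j$ such that cell
$j+\delta$ of the parent block has a content other than $a$. In a
candidate without faults, induction from the top shows that each block
holds a configuration in the state of the block, and that a child with
index $i$ holds its $i$-th successor. Conversely, an accepting
computation tree yields a candidate without faults. So $\mathcal{M}$
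fails to accept iff every candidate has a fault.

\smallskip\noindent\emph{The patterns.}
Let $L=2m+3$. An $\mn{Even}$ leaf and an $\mn{Odd}$ leaf are at
distance at least $L$, with equality iff their blocks are parent and
child. Read from the side of the parent, the path between them then
has the labels
\[
z\;k_0\cdots k_{m-1}\;\pi\;j_{m-1}\cdots j_0\;z',
\]
where $k$ and $j$ are the two cell numbers and $\pi$ is the parity of
the parent. The middle letter $\pi$ tells us whether the path from the
$\mn{Even}$ leaf spells this word or its reverse. The path exhibits a
fault iff $z=(*,b)$ and $z'$ is a claim $(\delta,a)$ with $a\ne b$ and
$k=j+\delta$.

For $\delta=0$, the last equation says that $k_i=j_i$ for all $i$. For
$\delta=1$, it says that $k_0\ne j_0$ and that, for all $i>0$,
\[
k_i\ne j_i\iff(j_{i-1}=1\text{ and }k_{i-1}=0).
\]
For $\delta=-1$, exchange $j$ and $k$. Exhibiting a fault is thus a
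conjunction of $O(m)$ conditions, each of which inspects at most six
positions of the path, counting those of $\pi$ and $z'$. Let $\Pi$
contain, for each condition, all assignments of letters to its
positions that violate it. Then $\Pi$ has polynomial size, and a
candidate has a $\Pi$-path iff it has a fault.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take an instance from Lemma~\ref{lem:atm}, with start symbol $G$, and
call it \emph{positive} if every generated tree has a $\Pi$-path. Let
$q$ be the connected Boolean CQ that consists of $\mn{Even}(x)$,
$\mn{Odd}(y)$, a sequence of $L$ unrestricted steps from $x$ to $y$,
and the chain from $x$ to $y$ of each pattern in $\Pi$. These parts
share only $x$ and $y$. In a generated tree $t$, the $L$ steps force
$x$ and $y$ to be at distance exactly $L$. By Lemma~\ref{lem:chain},
$q$ holds in $\A_t$ iff $t$ has a $\Pi$-path.

\smallskip\noindent\emph{Containment.}
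Put $E=\bigsqcap_{b\in\Gamma}\mn{Not}_b$ and
$E_a=\bigsqcap_{b\ne a}\mn{Not}_b$. Use the nonterminals as concept
names outside $\Sigma$. For each production
$Z\to M[a_1Z_1,\dots,a_kZ_k]$, let $\T$ contain
\[
\textstyle\bigsqcap M\ \sqcap\ \exists r^-.\exists s.E\ \sqcap\
\bigsqcap_{i\le k}\exists r^-.\exists s.(E_{a_i}\sqcap
\exists s^-.\exists r.Z_i)\ \sqsubseteq\ Z .
\]
Every $\Sigma$-ABox $\A$ has a least model with $\T$, obtained by
adding nonterminals to individuals. So $\A,\T\models q$ iff $q$ holds
in $\A$. Unfolding the CIs along a derivation of a tree $t$ gives
exactly $\A_t$, read as a concept. So $\A,\T\models\exists x\,G(x)$
iff $\A_t$ maps homomorphically to $\A$ for some generated tree $t$.
Hence $(\T,\Sigma,\exists x\,G(x))\subseteq(\T,\Sigma,q)$ iff $q$
holds in every such $\A_t$, that is, iff the instance is positive.

\smallskip\noindent\emph{FO-rewritability.}
Let $C=\exists r.(\mn{Even}\sqcap\mn{Odd})\sqcap\exists s.E$. An
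instance of $C$ yields a match of $q$ in which every step stays in
place. With a fresh concept name $B$ and a fresh role name $u$, let
\[
\T'=\T\cup\{\exists u.B\sqsubseteq B,\ B\sqcap G\sqsubseteq\exists u.C\},
\qquad Q'=(\T',\Sigma\cup\{B,u\},q).
\]
If the instance is positive, then $q$ is a rewriting of $Q'$. Indeed,
if $q$ fails in an ABox, then $G$ is derived nowhere. The least model
for $\T\cup\{\exists u.B\sqsubseteq B\}$ is then a model of $\T'$, and
$q$ fails in it.

Otherwise, take a generated tree $t$, with root $a_0$, such that $q$
fails in $\A_t$. For $k\ge1$ and fresh $a_1,\dots,a_k$, extend $\A_t$
by $u(a_0,a_1),\dots,u(a_{k-1},a_k),B(a_k)$. This ABox is consistent
with $\T'$. It entails $q$, since $B$ and $G$ are derived at $a_0$. If
we delete $u(a_0,a_1)$ or $B(a_k)$, then $B$ and $G$ are no longer
derived at a common individual, and the least model again refutes $q$.
These two assertions form a critical pair at distance $k-1$. By
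Lemma~\ref{lem:swap}, whose proof does not use the normal form, $Q'$
is not FO-rewritable.

\smallskip\noindent\emph{Functional roles.}
Add $\mn{func}(r)$ and $\mn{func}(s)$ to $\T$ and $\T'$. The
consistent ABoxes are now those in which $r$ and $s$ are functional.
They include all $\A_t$ and the extensions just used, and least models
add no role assertions. Both reductions therefore remain correct. By
naming subconcepts, we may assume that inverse roles occur only in CIs
$\exists r^-.D\sqsubseteq A$ and $\exists s^-.D\sqsubseteq A$ with $D$
an $\EL$ concept. In the presence of $\mn{func}(r)$,
\[
\exists r^-.D\sqsubseteq A\qquad\text{is equivalent to}\qquad
D\sqcap\exists r.\top\sqsubseteq\exists r.A,
\]
and likewise for $s$. These replacements turn both TBoxes into $\ELF$
TBoxes.
\end{proof}

\end{document}
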